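\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Eloc}{\mathcal{E}_{\mathrm{loc}}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Distributed Learning with Small Local Samples:\\ Risk Bounds and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the average of $m$ local empirical risk minimizers when the loss is
smooth and convex and only the expected risk is strongly convex. Known fast
rates in this setting ask \emph{each} machine to hold $\kappa\log C$ samples,
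where $\kappa$ is the condition number and $C$ a covering number. We prove that
it suffices for the machines to hold this many samples \emph{in total}, provided
each holds about $\kappa\log m$. The fast rate thus survives when the local
sample size is only logarithmic in the dimension. In the previously covered
range the bound also becomes sharper. A second bound, in terms of the diversity
of the local estimates, needs no covering number. Lower bounds show that the
leading term and both sample size requirements are essentially unavoidable.
\end{abstract}

\section{Introduction}
Data sets too large for one machine are often handled by divide and conquer:
the data are split, a model is fitted to each part, and the models are
averaged. The finer the split, the greater the computational saving, so one
wants to know how small the parts may be.

We consider this question for regularized empirical risk minimization (ERM). A
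sample of $N$ independent copies of $z\sim\mathbb{P}$ is divided into
$\cS_1,\ldots,\cS_m$, each of size $n=N/m$. Machine $i$ computes a minimizer
$\hat f_i$ over a hypothesis space $\cH$ of
\[
\hat R_i(f)=\frac1n\sum_{z\in\cS_i}\ell(f,z)+r(f),
\]
and the output is $\bar f=\frac1m\sum_i\hat f_i$. It is compared with the
minimizer $f_\ast$ over $\cH$ of $R(f)=\E_z[\ell(f,z)]+r(f)$.

For losses with Lipschitz Hessians on $\mathbb{R}^d$, Zhang, Duchi and
Wainwright \cite{zdw} proved
\[
\E\|\bar f-f_\ast\|^2=\mathcal{O}\Big(\frac1N+\frac{\log d}{n^2}\Big),
\]
and kernel least squares is treated in \cite{krr,lgz}. Liu, Li and Wang
\cite{llw}, building on Zhang, Yang and Jin \cite{zyj}, dispensed with second
derivatives. Let $R$ be $\eta$-strongly convex, let $\ell$ be $\tau$-smooth, let
$\ell+r$ be $\ttau$-smooth and $L$-Lipschitz, and put $\kappa=\ttau/\eta$. With
$C=C(\cH,\epsilon)$ the covering number, their main theorem assumes
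\begin{equation}\label{eq:oldcond}
n\ge4\kappa\log C(\cH,\epsilon)
\end{equation}
and gives, with probability $1-\delta$,\footnote{The numerator of the second
term is printed in \cite{llw} as $\ttau\log(4m/\delta)$ in the theorem and as
$M\log(4m/\delta)$ in its proof. The argument yields the form shown here, as in
\cite[Theorem 3]{zyj}.}
\begin{equation}\label{eq:old}
R(\bar f)-R(f_\ast)\le\mathcal{O}\Big(\frac{\tau H_\ast\log\frac{4m}\delta}{\eta n}
+\frac{M^2\log^2\frac{4m}\delta}{\eta n^2}+\kappa\ttau\epsilon^2
+\frac{\kappa L\epsilon\log C}{n}+\frac{\kappa\epsilon^2\log^2C}{n^2}\Big)-\Delta_{\bar f}.
\end{equation}
Here $H_\ast=\E_z[\ell(f_\ast,z)]$, $M$ bounds the gradient of the loss at
$f_\ast$, and
\[
\Delta_{\bar f}=\frac{\eta}{4m^2}\sum_{i\ne j}\|\hat f_i-\hat f_j\|^2
=\frac{\eta}{2m}\sum_i\|\hat f_i-\bar f\|^2
\]
is the diversity. In $\mathbb{R}^d$, condition \eqref{eq:oldcond} puts more than
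$\kappa d$ samples on every machine.

This paper makes two contributions. The first is to replace \eqref{eq:oldcond} by
\begin{equation}\label{eq:newcond}
N\ge\kappa\log C(\cH,\epsilon)\qquad\text{and}\qquad n\gtrsim\kappa\log(4m/\delta).
\end{equation}
The complexity of $\cH$ is now paid for by the pooled sample, and the number of
machines may reach the order $N/(\kappa\log N)$. In this range every single
$\hat f_i$ can be a poor estimate, so the guarantee comes from the averaging
itself. When \eqref{eq:oldcond} holds as well, we also remove $\log m$ from
\eqref{eq:old}, divide the price of confidence by $m$, and reduce the $1/n^2$
term to $1/(nN)$. The second contribution is a bound valid in any Hilbert
space, in which the covering number gives way to the observable quantity
$\kappa\Delta_{\bar f}/m$.

Section II presents the risk bounds and compares them with earlier work.
Section III gives lower bounds, and Section IV concludes. The proofs are
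collected in Section V.

\section{Error Analysis with Small Local Samples}
\subsection{Assumptions}
Let $\cH$ be a closed convex subset, with more than one point, of a separable
Hilbert space $\mathbb{V}$. We write $x\lesssim y$ if $x\le cy$ for a universal
constant $c$.

\begin{assumption}\label{a1}
$R$ is $\eta$-strongly convex on $\cH$.
\end{assumption}
\begin{assumption}\label{a2}
For every $z$, the functions $\ell(\cdot,z)$ and $r$ are differentiable, and
$\nu(\cdot,z)=\ell(\cdot,z)+r$ is convex with $\ttau$-Lipschitz gradient on
$\mathbb{V}$.
\end{assumption}
\begin{assumption}\label{a3}
For some $M>0$ and $\sigma\ge0$, $\|\nabla\ell(f_\ast,z)\|\le M$ for all $z$, and
$\E\|\nabla\ell(f_\ast,z)-\E\nabla\ell(f_\ast,z)\|^2\le\sigma^2$.
\end{assumption}

These properties are all used in the proof of \eqref{eq:old}. In particular, a
nonnegative $\tau$-smooth loss satisfies $\|\nabla\ell\|^2\le2\tau\ell$, so one
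may take $\sigma^2=2\tau H_\ast$. We do not need $\nu$ to be Lipschitz. Note
that $\kappa=\ttau/\eta\ge1$. Define
\[
\cE=\frac{\sigma^2}{\eta n}+\frac{\sigma^2\log(2/\delta)}{\eta N}+\frac{M^2\log^2(2/\delta)}{\eta nN},
\qquad
\Eloc=\frac{\sigma^2\log(2m/\delta)}{\eta n}+\frac{M^2\log^2(2m/\delta)}{\eta n^2}.
\]
Thus $\Eloc$ corresponds to the first two terms of \eqref{eq:old}, and
$\cE\lesssim\Eloc\lesssim m^2\cE$.

The local problems may have many solutions and need not be solved exactly. We
call $\hat f_i\in\cH$ \emph{admissible} if it is a measurable function of
$\cS_i$ and $\hat R_i(\hat f_i)\le\hat R_i(f_\ast)+\cE$. Exact minimizers are
admissible. All upper bounds below hold under Assumptions \ref{a1}--\ref{a3},
for any $0<\delta<1$ and any admissible estimates.

\subsection{Fast Rate under a Pooled Condition}
Let $C(\cH,\epsilon)$ be the least size of an $\epsilon$-net of $\cH$ in the
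norm of $\mathbb{V}$. By projection, the net can be taken inside $\cH$.

\begin{theorem}\label{thm:main}
There is a universal constant $c_0$ with the following property. Let
$\epsilon>0$ and $\Gamma=\kappa\log C(\cH,\epsilon)/N$. If
\begin{equation}\label{eq:cond}
n\ge c_0\,\kappa\log\frac{2m(1+\Gamma)}{\delta},
\end{equation}
then with probability at least $1-\delta$,
\begin{align}
R(\bar f)-R(f_\ast)&\lesssim\cE+\ttau\epsilon^2+\Gamma^2(\Eloc+\eta\epsilon^2),\label{eq:risk}\\
\eta\|\bar f-f_\ast\|^2&\lesssim\cE+\eta\epsilon^2+\Gamma(\Eloc+\eta\epsilon^2),\label{eq:dist}\\
2\Delta_{\bar f}\le\frac\eta m\sum_i\|\hat f_i-f_\ast\|^2&\lesssim(1+m\Gamma)(\cE+\eta\epsilon^2).\label{eq:local}
\end{align}
\end{theorem}

The cases $\Gamma\le1$ and $\Gamma\le1/m$ read as follows.

\begin{corollary}\label{cor:main}
Let $n\ge c_0\kappa\log(4m/\delta)$. With probability at least $1-\delta$:
\begin{itemize}
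\item[1)] if $N\ge\kappa\log C(\cH,\epsilon)$, then
$R(\bar f)-R(f_\ast)\lesssim\Eloc+\ttau\epsilon^2$;
\item[2)] if $n\ge\kappa\log C(\cH,\epsilon)$, then
$R(\bar f)-R(f_\ast)+\Delta_{\bar f}\lesssim\cE+\ttau\epsilon^2$.
\end{itemize}
\end{corollary}

With $\epsilon=1/n$, part 1) gives the rate
$\tilde{\mathcal{O}}(H_\ast/n+1/n^2)$ under \eqref{eq:newcond}. Part 2) keeps
the diversity term of \eqref{eq:old} and, up to constants, reduces or removes
each of the other terms. A requirement $n\gtrsim\kappa\log(m/\delta)$ is not
stated in \cite{llw}. It does appear, for $m=1$, in \cite{zyj}, and
Proposition \ref{prop:exact} shows why it is needed.

\subsection{Linear Space}
In finite dimension, neither $\epsilon$ nor the radius of $\cH$ has to appear.

\begin{corollary}\label{cor:lin}
Let $\cH\subseteq\mathbb{R}^d$, possibly unbounded, and let
$\Gamma_d=\kappa d\log(2\kappa md)/N$. There is a universal $c$ such that, if
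$n\ge c\kappa\log(2m(1+\Gamma_d)/\delta)$, then with probability at least
$1-\delta$,
\[
R(\bar f)-R(f_\ast)\lesssim\cE+\Gamma_d^2\,\Eloc,\qquad
\eta\|\bar f-f_\ast\|^2\lesssim\cE+\Gamma_d\,\Eloc .
\]
\end{corollary}

A local sample size of order $\kappa\log(2\kappa md/\delta)$ always meets this
condition. For example, fix $\kappa$ and $\delta$ and let $d=N^{0.9}$. Then
\eqref{eq:oldcond} allows fewer than $N^{0.1}$ machines, while Corollary
\ref{cor:lin} gives the rate $\Eloc$ for up to order $N/\log N$ machines.

\subsection{Reproducing Kernel Hilbert Space (RKHS)}
A ball of an infinite-dimensional RKHS has no finite $\epsilon$-net in the
Hilbert norm when $\epsilon$ is below its radius. Such spaces call for a bound
without covering numbers.

\begin{theorem}\label{thm:div}
Let $m\ge2$ and $n\ge c_0\kappa\log(2m/\delta)$. Each of the following holds
with probability at least $1-\delta$.
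\begin{itemize}
\item[1)] If $\cH$ is bounded, then for a universal $c$,
\[
R(\bar f)-R(f_\ast)\le c\Big(\cE+\eta\operatorname{diam}(\cH)^2e^{-n/(1200\kappa)}\Big)
+\frac{32\kappa}{m}\Delta_{\bar f}.
\]
\item[2)] If every $\nu(\cdot,z)$ is $\eta$-strongly convex, then
$R(\bar f)-R(f_\ast)\lesssim(1+\kappa/m)\,\cE$.
\end{itemize}
\end{theorem}

In part 1) the last term can be computed from the local estimates, and it is at
most $16\ttau\operatorname{diam}(\cH)^2/m$. Diversity enters here as a cost,
which averaging divides by $m$. Part 2) covers kernel methods with a convex
smooth loss, $r(f)=\lambda\|f\|^2$ and $\eta=2\lambda$.

\subsection{Comparison with Related Work}
The closest results are \cite[Theorem 1]{llw} and its single-machine
predecessor \cite[Theorem 3]{zyj}. In $\mathbb{R}^d$ both need
$n=\tilde\Omega(\kappa d)$ for the fast rate. The bound that \cite{zyj} gives
for smaller $n$ contains a term of order $d/n$. The covering-number analysis of
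distributed ERM is extended in \cite{ldw}, in particular to losses that are not
strongly convex. The localized analysis of \cite{xz} needs
$n=\Omega(\kappa^2d)$. Without smoothness and strong convexity, the sample
complexity of ERM is linear in $d$ \cite{feldman,cly,bl}.

Earlier ways of avoiding $n\gtrsim d$ rely on more structure. The factor
$\log d$ in \cite{zdw} comes from matrix concentration at $f_\ast$ together
with Lipschitz Hessians. Their rate $1/N$ is impossible under Assumptions
\ref{a1}--\ref{a3}, by Proposition \ref{prop:rate}. The dimension-free bound of
\cite{zyj} concerns generalized linear losses and needs $n\gtrsim\kappa^2$.
Zhu \emph{et al.} \cite{zhu} obtain $\tilde{\mathcal{O}}(1/n^2)$ rates for
algorithms with uniformly stable gradients, again for $n\gtrsim\kappa^2$.
Nguyen-Cung and Nguyen \cite{nn} remove logarithms from such bounds and also
treat ERM under an \emph{empirical} Polyak--{\L}ojasiewicz condition.

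Bounds of these kinds certify each local estimate separately. That cannot be
done in our setting: in part 2) of Proposition \ref{prop:exact}, every local
minimizer has excess risk $1/2$, however large $n$ is. We know of no earlier
fast rate under Assumptions \ref{a1}--\ref{a3} alone that allows $n\ll d$.

\section{Lower Bounds}
We begin with the leading term of $\cE$. A similar bias phenomenon was observed
in \cite{zdw}.

\begin{proposition}\label{prop:rate}
For all $m,n$ and $\sigma>0$ there is a one-dimensional problem with
$\eta=\ttau=1$ and unique local minimizers for which
$R(\bar f)-R(f_\ast)\ge\sigma^2/(64n)$ with probability at least $1/16$.
\end{proposition}

In the next two results $\eta=1$, $\ttau=\kappa$ and $\nabla\ell(f_\ast,z)=0$,
so Assumption \ref{a3} holds for every $M$ and $\sigma$.

\begin{proposition}\label{prop:exact}
Let $\kappa\ge2$. There is a problem on the unit $\ell_1$ ball of
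$\mathbb{R}^d$ for which each of the following holds for some choice of exact
local minimizers.
\begin{itemize}
\item[1)] $\|\bar f-f_\ast\|\ge1/m$ with probability at least
$\frac12\min\{1,md\,e^{-2n/\kappa}\}$.
\item[2)] If $n\ge\kappa\log(2m)$ and $d=m\lceil e^{2n/\kappa}\log(2m)\rceil$,
then with probability at least $1/2$ we have $R(\hat f_i)-R(f_\ast)=1/2$ for all
$i$, $R(\bar f)-R(f_\ast)\ge\Delta_{\bar f}/m$, and
$\|\bar f-f_\ast\|^2=1/m\gtrsim(1+\Gamma)\epsilon^2$ for all $\epsilon\le m^{-1/2}$.
\end{itemize}
\end{proposition}

Let $M,\sigma\to0$. By part 1), the conclusion of Corollary \ref{cor:lin} with
$\delta<1/2$ forces $n\ge\frac\kappa2\log\frac{md}{2\delta}$. By part 2), the
dependence of \eqref{eq:dist} on $\Gamma$ is sharp, and the diversity term of
Theorem \ref{thm:div} cannot be dropped.

\begin{proposition}\label{prop:dim}
Let $\kappa\ge6$, $n\ge\kappa\log(2m)$ and $\kappa d\ge cN$, with $c$ a large
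universal constant. There is a problem on $\cH=\mathbb{R}^d$ such that, for
every value of $\cE>0$, some admissible estimates satisfy
\[
2\big(R(\bar f)-R(f_\ast)\big)\ge\|\bar f-f_\ast\|^2\gtrsim\frac{\kappa d}{N}\,\cE
\]
with probability at least $1/2$.
\end{proposition}

For $\sigma=M$, the quantities $\cE$ and $\Eloc$ differ only by logarithms.
Hence the threshold $N\approx\kappa d$ and the distance bound of Corollary
\ref{cor:lin} are optimal, up to logarithms, over admissible estimates.

\section{Conclusion}
For smooth convex losses with a strongly convex expected risk, averaging
attains the fast rate once the pooled sample is large compared with the entropy
of the hypothesis space. Each machine needs only $\kappa$ times a logarithmic
number of samples. We have not optimized constants, and two questions remain
open. One is whether the power $\Gamma^2$ in \eqref{eq:risk} is sharp when
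$\Gamma>1$. The other is whether Proposition \ref{prop:dim}, which uses
approximate minimizers, also holds for exact ones.

\section{Proof}
\subsection{The Key Idea}
A local estimate may be far from $f_\ast$, but we show that it is accurate
\emph{in any fixed direction}, except with probability $e^{-\Omega(n/\kappa)}$.
The large errors of independent machines are therefore nearly orthogonal, and
averaging shrinks them.

Put $\cK=\cH-f_\ast$, $X_i=\hat f_i-f_\ast$ and $\bar X=\bar f-f_\ast$, and define
\begin{align*}
\xi(z)&=\nabla\nu(f_\ast,z)-\nabla R(f_\ast),&
B_z(x)&=\nu(f_\ast+x,z)-\nu(f_\ast,z)-\ip{\nabla\nu(f_\ast,z)}{x},\\
G_z(x)&=\nabla B_z(x),&
D_z(x)&=B_z(x)+\ip{\nabla R(f_\ast)}{x}.
\end{align*}
Both terms of $D_z$ are convex and nonnegative on $\cK$, and
$D(x):=\E D_z(x)=R(f_\ast+x)-R(f_\ast)$. Convexity and smoothness give
$\|G_z(x)\|^2\le2\ttau B_z(x)$ \cite[Theorem 2.1.5]{nesterov}. So for $x\in\cK$,
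\begin{equation}\label{eq:basic}
D(x)\ge\frac\eta2\|x\|^2,\qquad\|G_z(x)\|\le\ttau\|x\|,\qquad\E\|G_z(x)\|^2\le2\ttau D(x).
\end{equation}
For the analysis only, split $\cS_i$ into halves $\cS_{i,1},\cS_{i,2}$ of sizes
$n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let
\[
\hat D_{i,j}=\frac1n\sum_{z\in\cS_{i,j}}D_z,\qquad
\xi_{i,j}=\frac1n\sum_{z\in\cS_{i,j}}\xi(z),\qquad
\hat D_i=\hat D_{i,1}+\hat D_{i,2},\qquad
\Xi_i^2=\|\xi_{i,1}\|^2+\|\xi_{i,2}\|^2 .
\]
Then $\hat R_i(f_\ast+x)-\hat R_i(f_\ast)=\hat D_i(x)+\ip{\xi_{i,1}+\xi_{i,2}}{x}$.
By admissibility and convexity,
\begin{equation}\label{eq:adm}
\hat D_i(x)\le\cE-\ip{\xi_{i,1}+\xi_{i,2}}{x}\quad\text{for all $x$ on the segment }[0,X_i].
\end{equation}

Set $q=n/(2400\kappa)$. In the proofs of the upper bounds we always have
$n\ge c_0\kappa\log(2m/\delta)$. Thus $q\ge2$, and $q$ is as large a multiple of
$\log(2m/\delta)$ as we wish. The constants $c_1,\ldots,c_4$ below are universal
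and do not depend on $c_0$.

Besides symmetrization and contraction for Rademacher averages \cite{lt}, we use
three known results.
\begin{itemize}
\item[T1)] (Talagrand's inequality \cite{kr}.) Let $y_j$ be independent centered
vectors in a Hilbert space with $\|y_j\|\le\beta$, and let
$w=\sup_{\|u\|\le1}\sum_j\E\ip{u}{y_j}^2$. With probability at least $1-e^{-t}$,
$\|\sum_jy_j\|\lesssim(\sum_j\E\|y_j\|^2)^{1/2}+\sqrt{wt}+\beta t$.
\item[T2)] (Exponential Efron--Stein inequality \cite{blm}.) Let $Z$ be a
function of independent variables, and $Z^{(j)}$ its value after the $j$th is
resampled. If $\sum_j\E'(Z-Z^{(j)})_+^2\le v$ almost surely, where $\E'$
integrates the new variables, then $\Pr(Z>\E Z+2\sqrt{vt})\le e^{-t}$.
\item[T3)] (Duality of entropy \cite{ams}.) There are universal $\alpha,\beta$
such that, if a symmetric convex body $T$ in a Euclidean space is covered by $P$
balls of radius $t$, then the unit ball is covered by at most $P^\beta$
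translates of $\alpha tT^\circ$, where $T^\circ$ is the polar body.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}
The argument rests on five lemmas, which are proved afterwards.

\begin{lemma}\label{lem:dir}
Fix $v\in\mathbb{V}$, $i$ and $j$. With probability at least $1-e^{-2q}$, for all
$x\in\cK$,
\[
\ip vx\le\tfrac12\hat D_{i,j}(x)+900\|v\|^2/\eta+e^{-q}\|v\|\|x\|.
\]
\end{lemma}

Fix $a>0$ with $\eta a^2\ge\cE$, and consider the levels
$\mathcal{L}=\{2^la:l\in\mathbb{N},\,1\le l\le q\}$. Define
\[
A_i(s)=\{x\in\cK:\hat D_{i,1}(x)\le\eta s^2,\ \|x\|\le e^qs\},\qquad
p_i(u)=\max_{s\in\mathcal{L}}\ \sup_{x\in A_i(s)}\frac{|\ip ux|}{s}.
\]
The $p_i$ are independent, identically distributed continuous seminorms, and
they depend only on the first halves. Apply Lemma \ref{lem:dir} to
$v=\pm\eta su/\|u\|$ for each $s\in\mathcal{L}$. For each fixed $u$ this gives
\begin{equation}\label{eq:weak}
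\Pr\big(p_i(u)>902\|u\|\big)\le2qe^{-2q}\le e^{-q}.
\end{equation}
Let $s_i$ be the least number $2^la$, with integer $l\ge1$, that is at least
$100\,\Xi_i/\eta$.

\begin{lemma}\label{lem:level}
There is $c_1\ge4$ such that, with probability at least $1-\delta/4-2me^{-2q}$,
all $s_i$ lie in $\mathcal{L}$,
\[
\sum_is_i^2\le c_1ma^2,\qquad
\max_is_i^2\le\bar s^2:=c_1\min\{ma^2,\,a^2+\Eloc/\eta\},
\]
and every $x\in[0,X_i]$ with $\|x\|\le e^qs_i$ satisfies
$\hat D_i(x)\le\eta s_i^2$, hence $x\in A_i(s_i)$.
\end{lemma}

In the remaining three lemmas we take $a^2=\cE/\eta+\epsilon^2$,
$h=\log C(\cH,\epsilon)$ and $k=\kappa h/n=m\Gamma$. We also fix an
$\epsilon$-net $\mathcal{N}\subseteq\cK$ of size $e^h$.

\begin{lemma}\label{lem:all}
With probability at least $1-4me^{-q/8}$, for all $u\in\mathbb{V}$,
\begin{equation}\label{eq:all}
\max_ip_i(u)\le c_2\sqrt{1+k}\,\|u\|,\qquad
\sum_i\big(p_i(u)-c_2\|u\|\big)_+\le2c_2k\|u\|.
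\end{equation}
\end{lemma}

\begin{lemma}\label{lem:orth}
With probability at least $1-m^2e^{-q}$ the following implication holds. If
$s_i\in\mathcal{L}$, $X_i\in A_i(s_i)$ and $\|X_i\|\le c_2\sqrt{1+k}\,s_i$ for all
$i$, then for all unit vectors $u$,
\[
\sum_i\ip{u}{X_i}^2\le c_3\Big(\sum_is_i^2+k\max_is_i^2\Big).
\]
\end{lemma}

Put $b^2=c_3(c_1a^2+\Gamma\bar s^2)$. Let $\mathcal{T}$ be the set of tuples
$(x_1,\ldots,x_m)$ with the following two properties:
\begin{itemize}
\item $\frac1m\sum_i\ip{u}{x_i}^2\le b^2\|u\|^2$ for all $u$;
\item $x_i\in A_i(t_i)$ for some $t_i\in\mathcal{L}$ with
$\sum_it_i^2\le c_1ma^2$ and $\max_it_i\le\bar s$.
\end{itemize}
This set contains the zero tuple and depends only on the first halves.

\begin{lemma}\label{lem:pool}
Condition on first halves for which \eqref{eq:all} holds. With probability at
least $1-\delta/4$, every tuple in $\mathcal{T}$, with mean $\bar x$, satisfies
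\[
D(\bar x)\lesssim\frac1m\sum_i\hat D_{i,2}(x_i)+\ttau\epsilon^2+\eta(a^2+\Gamma^2\bar s^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $c_0$ large, the conclusions of Lemmas \ref{lem:level}--\ref{lem:pool} hold
together with probability at least $1-\delta$. Let $x\in[0,X_i]$ with
$\|x\|\le e^qs_i$. Then $x\in A_i(s_i)$, so
\[
\|x\|^2\le s_ip_i(x)\le c_2\sqrt{1+k}\,s_i\|x\|.
\]
Since $1+k\le m(1+\Gamma)$, condition \eqref{eq:cond} gives $c_2\sqrt{1+k}<e^q$.
The segment therefore has no point of norm $e^qs_i$, and we may take $x=X_i$:
\[
\hat D_i(X_i)\le\eta s_i^2,\qquad X_i\in A_i(s_i),\qquad\|X_i\|\le c_2\sqrt{1+k}\,s_i .
\]
Summing the squares of the last bounds proves \eqref{eq:local}. Lemma
\ref{lem:orth} now shows that $(X_1,\ldots,X_m)\in\mathcal{T}$. In particular
$\|\bar X\|\le b$. This is \eqref{eq:dist}, because
$\eta\bar s^2\lesssim\Eloc+\eta\epsilon^2$. Finally,
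$\frac1m\sum_i\hat D_{i,2}(X_i)\le c_1\eta a^2$, so Lemma \ref{lem:pool} gives
\eqref{eq:risk}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}
We adapt Gross's golfing scheme \cite{gross} from matrix recovery to convex
functions. Fresh blocks of data successively correct the part of $v$ that
earlier blocks have missed.

\begin{proof}
Let $n_0=\lceil64\kappa\rceil$ and $T=\lfloor n_1/(4n_0)\rfloor$. Since $q\ge2$,
we have $T\ge n/(600\kappa)=4q$. Take $4T$ disjoint blocks of size $n_0$ in
$\cS_{i,j}$, and let $\bar D_t$ be the mean of $D_z$ over block $t$. On $\cK$ we
have $\bar D_t\ge0$ and $\sum_t\bar D_t\le(n/n_0)\hat D_{i,j}$.

Put $v_0=(2n/n_0)v$ and $\theta=2\|v_0\|/T$. At step $t$, let $w_t$ be the
projection of $v_{t-1}$ onto the ball of radius $\theta$, and set
\[
g_t=\arg\max_{x\in\cK}\{\ip{w_t}{x}-D(x)\},\qquad
\zeta_t=\nabla D(g_t)-\nabla\bar D_t(g_t).
\]
Call the step a success if $\|\zeta_t\|\le\|w_t\|/2$. In that case put
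$v_t=v_{t-1}-w_t+\zeta_t$. Otherwise put $v_t=v_{t-1}$.

From $\frac\eta2\|g_t\|^2\le D(g_t)\le\ip{w_t}{g_t}$ we get
$\|g_t\|\le2\|w_t\|/\eta$ and $D(g_t)\le2\|w_t\|^2/\eta$. Given the earlier
blocks, \eqref{eq:basic} yields
\[
\E\|\zeta_t\|^2\le2\ttau D(g_t)/n_0\le\|w_t\|^2/16.
\]
Each step thus succeeds with conditional probability at least $3/4$. By the
Azuma--Hoeffding inequality there are at least $2T$ successes, except with
probability $e^{-T/2}\le e^{-2q}$.

A success gives $\|v_t\|\le\|v_{t-1}\|-\|w_t\|/2$. After $T$ successes the norm
is at most $\theta$, and each later success at least halves it. Hence
$\|v_{4T}\|\le2^{-T}\|v_0\|\le e^{-q}\|v_0\|$.

Optimality of $g_t$ means that $\ip{w_t-\nabla D(g_t)}{x-g_t}\le0$ for all
$x\in\cK$. Therefore
\[
\ip{w_t-\zeta_t}{x-g_t}\le\ip{\nabla\bar D_t(g_t)}{x-g_t}\le\bar D_t(x)-\bar D_t(g_t)\le\bar D_t(x).
\]
At a success this implies $\ip{v_{t-1}-v_t}{x}\le\bar D_t(x)+3\theta^2/\eta$. At
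a failure the same inequality is trivial. Summing over $t$,
\[
\ip{v_0}{x}\le\frac{n}{n_0}\hat D_{i,j}(x)+\frac{48\|v_0\|^2}{T\eta}+e^{-q}\|v_0\|\|x\|.
\]
Divide by $2n/n_0$ and use $96n/(n_0T)\le900$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:level}}
\begin{proof}
The vector $(\xi_{i,j})_{i,j}\in\mathbb{V}^{2m}$ is a sum of $N$ independent
centered vectors of norm at most $2M/n$. Their total variance is at most
$m\sigma^2/n$, and $w\le\sigma^2/n$. Apply T1 to this vector with
$t=\log(8/\delta)$, and to each pair $(\xi_{i,1},\xi_{i,2})$ with
$t=\log(8m/\delta)$. With probability at least $1-\delta/4$,
\[
\sum_i\Xi_i^2\lesssim m\eta\cE,\qquad\max_i\Xi_i^2\lesssim\eta\Eloc .
\]
Since $s_i\le\max\{2a,200\,\Xi_i/\eta\}$, the bounds on the $s_i$ follow. Also
$s_i/a\le\sqrt{c_1m}\le2^q$, so $s_i\in\mathcal{L}$.

The two halves are independent. We may thus apply Lemma \ref{lem:dir} to the
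second half with $v=-\xi_{i,1}$, and to the first with $v=-\xi_{i,2}$. Over all
$i$ this fails with probability at most $2me^{-2q}$. For $x\in[0,X_i]$ with
$\|x\|\le e^qs_i$, inequality \eqref{eq:adm} becomes
\[
\hat D_i(x)\le\cE+\tfrac12\hat D_i(x)+900\,\Xi_i^2/\eta+\sqrt2\,\Xi_is_i .
\]
As $\cE\le\eta s_i^2/4$ and $\Xi_i\le\eta s_i/100$, we obtain
$\hat D_i(x)\le\eta s_i^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:all}}
\begin{proof}
We first discretize the directions. Let
$T=\operatorname{conv}(\mathcal{N}-\mathcal{N})$, and let $F$ be its span. Both
$T$ and $\cK$ lie in $\cK-\cK$, which is covered by the balls of radius
$2\epsilon$ centered at the points of $\mathcal{N}-\mathcal{N}$. By T3, at most
$e^{2\beta h}$ translates of $2\alpha\epsilon T^\circ$ cover the unit ball of
$F$. Form a set $U$ by choosing a point of this ball in each translate that
meets it. (If $F=\{0\}$, take $U=\{0\}$.)

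Given $\|u\|\le1$, choose $u'\in U$ in the same translate as the projection of
$u$ onto $F$. Then $|\ip{u-u'}{x}|\le4\alpha\epsilon+4\epsilon$ for $x\in\cK$.
Since all levels exceed $\epsilon$, for every sample we have
\begin{equation}\label{eq:net}
p_i(u-u')\le c_4,\qquad\text{while}\qquad\log|U|\lesssim h .
\end{equation}

Fix $1\le j\le m$, and put
\[
\Lambda=\max\Big\{1,\Big\lceil\frac{8\log|U|}{qj}\Big\rceil\Big\},\qquad
\lambda_j=2\sqrt\Lambda\,(902+c_4)\le c_2\max\{1,\sqrt{k/j}\}.
\]
Let $\pi$ be the probability that some unit vector $u$ has $p_i(u)>\lambda_j$
for all $i\le j$. Consider $\Lambda$ independent groups, each of $j$ independent
copies of $p_1$. With probability $\pi^\Lambda$, every group $l$ has such a
vector $u_l$. Suppose this happens, and let $y=\sum_l\varepsilon_lu_l$ with
independent random signs.

If $p$ belongs to group $l$, then $p(y'+u_l)+p(y'-u_l)\ge2p(u_l)$ for every
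$y'$. So $p(y)>\lambda_j$ with probability at least $1/2$ over the signs. Also
$\|y\|>2\sqrt\Lambda$ with probability at most $1/4$. Hence for some choice of
signs, $\|y\|\le2\sqrt\Lambda$ and at least $\Lambda j/4$ of the seminorms exceed
$\lambda_j$ at $y$. Apply \eqref{eq:net} to $u=y/(2\sqrt\Lambda)$. These
seminorms then all exceed $902$ at one point of $U$. By \eqref{eq:weak} and a
union bound,
\[
\pi^\Lambda\le|U|\,2^{\Lambda j}e^{-q\Lambda j/4},\qquad\text{so}\qquad\pi\le(2e^{-q/8})^j .
\]
Now take a union bound over all $j$ and all $j$-subsets of the machines. Except
with probability $\sum_{j\ge1}(2me^{-q/8})^j\le4me^{-q/8}$, the $j$th largest of
$p_1(u),\ldots,p_m(u)$ is at most $\lambda_j$, for all $j$ and all unit $u$. Both
claims follow, since $\sum_{j\le k}\sqrt{k/j}\le2k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:orth}}
The potential function below is the upper barrier of Batson, Spielman and
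Srivastava \cite{bss}.

\begin{proof}
Let $F_{i,s}=\operatorname{span}\{X_j:j<i,\ s_j=s\}$, and let $Y_i$ be the
projection of $X_i$ onto $F_{i,s_i}$. In each $F_{i,s}$ choose, measurably, an
orthonormal eigenbasis of $\sum_{j<i,\,s_j=s}Y_j\otimes Y_j$. For fixed $i$ these
bases contain fewer than $m$ vectors in all, and they are independent of
$\cS_i$. By \eqref{eq:weak}, with probability at least $1-m^2e^{-q}$, every $p_i$
is at most $902$ on all the vectors chosen for $i$. Work on this event and
assume the hypothesis of the lemma. The coordinates of $Y_i$ in the basis of
$F_{i,s_i}$ are then at most $902s_i$ in absolute value.

Fix a level $s$ taken by $\mu\ge1$ machines. Work in the span of their $X_i$,
which has dimension at most $\mu$. Let $y_1,\ldots,y_\mu$ be their vectors
$Y_i/(902s)$, in order, and let $Q_j=\sum_{l\le j}y_l\otimes y_l$. Complete each
chosen eigenbasis by null vectors. Then $y_j$ has all coordinates in $[-1,1]$ in
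an orthonormal eigenbasis of $Q_{j-1}$.

Put $\lambda_j=2\mu+2j$. We claim that $Q_j\prec\lambda_jI$ and
$\Phi_j:=\tr(\lambda_jI-Q_j)^{-1}\le1/2$. This is clear for $j=0$. For the
inductive step let $W=(\lambda_jI-Q_{j-1})^{-1}$. The coordinate bound gives
\[
\ip{y_j}{Wy_j}\le\tr W\le\Phi_{j-1}\le\tfrac12,\qquad\ip{y_j}{W^2y_j}\le\tr W^2 .
\]
Thus $Q_j\prec\lambda_jI$, and the Sherman--Morrison formula yields
\[
\Phi_j=\tr W+\frac{\ip{y_j}{W^2y_j}}{1-\ip{y_j}{Wy_j}}\le\tr W+2\tr W^2\le\Phi_{j-1},
\]
because $\frac1{t+2}+\frac2{(t+2)^2}\le\frac1t$ for $t>0$. This proves the claim,
and so $Q_\mu\prec4\mu I$.

Within the level, the vectors $X_i-Y_i$ are pairwise orthogonal and have norm at
most $c_2\sqrt{1+k}\,s$. For a unit vector $u$,
\[
\sum_{i:\,s_i=s}\ip{u}{X_i}^2\le2c_2^2(1+k)s^2+8\mu(902s)^2\lesssim(\mu+k)s^2 .
\]
Sum over the occupied levels, whose squares add up to at most
$\frac43\max_is_i^2$.
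\end{proof}

\subsection{Proof of Lemma \ref{lem:pool}}
We bound the loss from below by truncated tangent planes at net points. Nonnegative
Bregman divergences are exploited in a related way in \cite{cly}.

\begin{proof}
Fix $g\in\mathcal{N}$. Write $G_z=G_z(g)$ and $\omega_g^2=\E\|G_z\|^2$, and let
$\phi_z(x)=(B_z(g)+\ip{G_z}{x-g})_+$. By convexity, $0\le\phi_z\le B_z$. So
$\phi_z(x)$ is a $1$-Lipschitz function of $\ip{G_z}{x}$ that vanishes at $x=0$,
and $\phi_z(x)\le|\ip{G_z}{x}|$. Define
\[
Z_g=\sup_{\mathcal{T}}\frac1{mn_2}\sum_i\sum_{z\in\cS_{i,2}}\big(\E_{z'}\phi_{z'}(x_i)-\phi_z(x_i)\big).
\]
By separability and monotone convergence, it suffices to bound $Z_g$ for finite
subsets of $\mathcal{T}$.

\emph{Expectation.} Let $W_i=\sum_{z\in\cS_{i,2}}\varepsilon_zG_z$ with
independent random signs, so that $\E\|W_i\|^2=n_2\omega_g^2$. Symmetrization and
contraction give $\E Z_g\le\frac2{mn_2}\E\sup_{\mathcal{T}}\sum_i\ip{W_i}{x_i}$.
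On $\mathcal{T}$,
\[
\sum_i\ip{W_i}{x_i}\le\sum_it_ip_i(W_i)
\le c_2\Big(c_1ma^2\sum_i\|W_i\|^2\Big)^{1/2}+\bar s\sum_i\big(p_i(W_i)-c_2\|W_i\|\big)_+ .
\]
The $p_i$ are fixed and the $W_i$ have a common law. So the expectation of the
last sum does not change if every $W_i$ is replaced by $W_1$. By \eqref{eq:all}
it is at most $2c_2k\sqrt{n_2}\,\omega_g$. Hence
$\E Z_g\lesssim\omega_g(a+\Gamma\bar s)/\sqrt n$.

\emph{Deviation.} Let $(x_i)$ attain the supremum. Replacing one point of
$\cS_{i,2}$ by $z'$ lowers $Z_g$ by at most $|\ip{G_{z'}}{x_i}|/(mn_2)$. Moreover
$\sum_i\E\ip{G_{z'}}{x_i}^2\le mb^2\omega_g^2$. So T2 applies with
$v=b^2\omega_g^2/(mn_2)$. Take $t=h+\log(4/\delta)$ and note that
$\kappa t/N\le\Gamma+1/m$ and $\kappa\le n$. With probability at least
$1-\delta/4$, for all $g\in\mathcal{N}$,
\[
Z_g\lesssim\frac{\omega_g}{\sqrt\kappa}\Big(a+\Gamma\bar s+b\sqrt{\Gamma+1/m}\Big)
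\lesssim\frac{\omega_g\,\varrho}{\sqrt\kappa},\qquad\varrho^2:=a^2+\Gamma^2\bar s^2 .
\]
The last step uses $\Gamma\bar s^2/m\le c_1\Gamma a^2$ and $\Gamma a^2\le\varrho^2$.

\emph{Conclusion.} Given a tuple in $\mathcal{T}$, choose $g\in\mathcal{N}$ with
$\|g-\bar x\|\le\epsilon$. We have $D_z(x)\ge\phi_z(x)+\ip{\nabla R(f_\ast)}{x}$.
The expectation of the right side is at least $D(g)+\ip{\nabla D(g)}{x-g}$, which
is affine in $x$. Therefore
\[
\frac2m\sum_i\hat D_{i,2}(x_i)\ge\frac1{mn_2}\sum_i\sum_{z\in\cS_{i,2}}D_z(x_i)
\ge D(g)+\ip{\nabla D(g)}{\bar x-g}-Z_g\ge D(\bar x)-\frac{\ttau\epsilon^2}2-Z_g .
\]
By \eqref{eq:basic} and smoothness, $\omega_g\le\sqrt{2\ttau D(\bar x)}+\ttau\epsilon$.
Thus $Z_g\lesssim\sqrt\eta\,\varrho\,(\sqrt{D(\bar x)}+\sqrt{\ttau}\,\epsilon)$, and
Young's inequality finishes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:lin}}
\begin{proof}
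Let $\epsilon^2=\cE/\ttau$ and $\Lambda=c'\kappa md$, with $c'$ a large universal
constant. Let $\cH'=\{f\in\cH:\|f-f_\ast\|\le\Lambda\epsilon\}$. By the volume
bound, $\log C(\cH',\epsilon)\le d\log(3\Lambda)$. Let $f_i'$ be the point of
$[f_\ast,\hat f_i]\cap\cH'$ farthest from $f_\ast$. By convexity it is admissible
for $\cH'$. For $c$ large, Theorem \ref{thm:main} applies to $\cH'$ with
$\Gamma\lesssim\Gamma_d$. By \eqref{eq:local} and $\kappa\le n$,
\[
\|f_i'-f_\ast\|^2\lesssim\kappa md\log(3\Lambda)\,\epsilon^2,
\]
with a constant that does not depend on $c'$. For $c'$ large we get
$\|f_i'-f_\ast\|<\Lambda\epsilon$, so $f_i'=\hat f_i$ for all $i$. Now use
\eqref{eq:risk} and \eqref{eq:dist}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:div}}
\begin{proof}
In case 1) take $a^2=\cE/\eta+e^{-2q}\operatorname{diam}(\cH)^2$, and in case 2)
take $a^2=\cE/\eta$. Consider the event of Lemma \ref{lem:level}. In case 1),
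$\|X_i\|\le e^qs_i$ is automatic. In case 2), $\hat D_i(x)\ge\frac\eta2\|x\|^2$.
So any $x\in[0,X_i]$ with $\|x\|\le e^qs_i$ has $\|x\|\le\sqrt2s_i<e^qs_i$, and
hence $\|X_i\|\le\sqrt2s_i$. In both cases $X_i\in A_i(s_i)$ and
$\hat D_i(X_i)\le\eta s_i^2$.

Let $g_i=\frac1{m-1}\sum_{j\ne i}X_j$, which is independent of $\cS_i$. Let
$\bar D_i=(n/n_2)\hat D_{i,2}$ and $\zeta_i=\nabla D(g_i)-\nabla\bar D_i(g_i)$.
Except with probability $\delta/4+2me^{-q}$, for all $i$,
\[
\|\zeta_i\|\le\tfrac18\sqrt{\eta D(g_i)},\qquad
\bar D_i(g_i)\ge\tfrac12D(g_i),\qquad p_i(\zeta_i)\le902\|\zeta_i\|.
\]
The first bound follows from \eqref{eq:basic} and T1 with $t=\log(4m/\delta)$,
for $c_0$ large. The second is Chernoff's bound, since
$0\le D_z(g)\le\frac{\ttau}{2}\|g\|^2+D(g)\le2\kappa D(g)$ on $\cK$. The third is
\eqref{eq:weak}, since $\zeta_i$ is independent of $\cS_{i,1}$. By convexity,
\[
2\eta s_i^2\ge\bar D_i(X_i)\ge\tfrac12D(g_i)+\ip{\nabla D(g_i)}{X_i-g_i}-\|\zeta_i\|\big(902s_i+\|g_i\|\big).
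\]
Using $\|g_i\|\le\sqrt{2D(g_i)/\eta}$ and Young's inequality, we find
\begin{equation}\label{eq:loo}
\tfrac14D(g_i)+\ip{\nabla D(g_i)}{X_i-g_i}\lesssim\eta s_i^2 .
\end{equation}
The vectors $X_i-g_i=\frac m{m-1}(X_i-\bar X)$ sum to zero, and
$\|g_i-\bar X\|=\|X_i-\bar X\|/(m-1)$. Consequently
\[
\frac1m\sum_i\ip{\nabla D(g_i)}{X_i-g_i}
=\frac1m\sum_i\ip{\nabla D(g_i)-\nabla D(\bar X)}{X_i-g_i}
\ge-\frac{\ttau\sum_i\|X_i-\bar X\|^2}{(m-1)^2}\ge-\frac{8\kappa\Delta_{\bar f}}m .
\]
Average \eqref{eq:loo} over $i$ and use $D(\bar X)\le\frac1m\sum_iD(g_i)$. This
gives $D(\bar X)\le c\eta a^2+32\kappa\Delta_{\bar f}/m$, which is part 1). In
case 2) we also have
$\Delta_{\bar f}\le\frac\eta{2m}\sum_i\|X_i\|^2\le c_1\cE$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
In all three examples $r=0$ and $f_\ast=0$.

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\cH=[0,\sigma]$ and $\ell(f,z)=\frac12(f-z)^2$, with $z=\pm\sigma$
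equiprobable. The excess risk of $f$ is $f^2/2$, and $\hat f_i$ is the positive
part of the local mean. Symmetry and Khintchine's inequality give
$\E\bar f\ge\sigma/\sqrt{8n}$ and $\E\bar f^2\le\sigma^2/(2n)$. By the
Paley--Zygmund inequality, $\bar f\ge\frac12\E\bar f$ with probability at least
$1/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
We use the unobserved coordinates of Shalev-Shwartz \emph{et al.} \cite{ssss}.
Let $\ell(f,z)=\frac\kappa2\sum_jz_jf_j^2$, with independent
$z_j\sim\mathrm{Bernoulli}(1/\kappa)$. Then $R(f)=\frac12\|f\|^2$. Independently
over $i$ and $j$, coordinate $j$ vanishes on all of $\cS_i$ with probability
$(1-1/\kappa)^n\ge e^{-2n/\kappa}$. In that case the basis vector $e_j$
minimizes $\hat R_i$.

For part 1), let each machine return such an $e_j$ if it has one, and $0$
otherwise. For part 2), give each machine its own group of $d/m$ coordinates to
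choose from. Each finds one except with probability $1/(2m)$. If all do, the
$\hat f_i$ are orthonormal, so $\|\bar f\|^2=1/m$ and $\Delta_{\bar f}\le1/2$. By
Maurey's sampling argument, the averages of $\lceil\epsilon^{-2}\rceil$ vertices
form an $\epsilon$-net. Hence
$\log C(\cH,\epsilon)\le\lceil\epsilon^{-2}\rceil\log(2d)\lesssim n/(\kappa\epsilon^2)$,
that is, $\Gamma\epsilon^2\lesssim1/m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dim}]
Following Feldman \cite{feldman}, we replace coordinates by exponentially many
nearly orthogonal vectors. The additional task is to keep $R$ strongly convex.

Let $d'=m\lceil e^{50n/\kappa}\log(4m)\rceil$, so that $\log d'\lesssim n/\kappa$.
By the restricted isometry property of random matrices \cite{bddw}, there are an
integer $t\gtrsim d/\log d'\gtrsim\kappa d/n$ and a $d\times d'$ matrix $W$ such
that
\[
\tfrac12\|\alpha\|\le\|W\alpha\|\le2\|\alpha\|\quad\text{whenever $\alpha$ has at most $t$ nonzero entries.}
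\]
Since $\kappa d\ge cN$, we have $t\ge m$. The columns $w_j$ of $W$ satisfy
\begin{equation}\label{eq:rip}
\sum_{j\in I}\ip{w_j}{y}^2\le4\|y\|^2\quad\text{for all $y$ and all $|I|\le t$}.
\end{equation}
Put $\theta^2=4608/t$. For $J\subseteq\{1,\ldots,d'\}$ define
\[
\Psi(y,s)=\tfrac12\|y\|^2+\tfrac12\big(s+\sqrt{s^2+\|y\|^2}\big)^2,\qquad
\varphi_J(f)=\min_{\operatorname{supp}\alpha\subseteq J}\Psi(f-W\alpha,\theta\|\alpha\|_1).
\]
The second term of $\Psi$ is jointly convex and nondecreasing in $s\ge0$, so
$\varphi_J$ is convex. Since $\nabla_y^2\Psi\preceq3I$, the function
$\varphi_J-\frac32\|\cdot\|^2$ is a minimum of concave functions. Hence
$\varphi_J$ is $3$-smooth. Also $\varphi_J\ge0=\varphi_J(0)$.

Let $z=(\iota,J)$, where $\iota\sim\mathrm{Bernoulli}(6/\kappa)$ and $J$ contains
each index with probability $1/64$, all independently. Set
$\ell(f,z)=\frac\kappa3\iota\,\varphi_J(f)$. This loss is $\kappa$-smooth, and
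$R=2\,\E\varphi_J$.

\emph{Strong convexity.} Let $\alpha$ attain $\varphi_J(f)$, and let
$y=f-W\alpha$. For $s>0$ we have $\partial_s\Psi>\|y\|$ and
$\nabla_y\Psi=\lambda y$ with $2\le\lambda\le3$. If $\alpha_j\ne0$, stationarity
in $\alpha_j$ therefore gives $|\ip{w_j}{y}|>\theta\|y\|/3$. By \eqref{eq:rip},
$\alpha$ has at most $36/\theta^2=t/128$ nonzero entries.

Take $f_0,f_1$ with minimizers $\alpha^0,\alpha^1$, and put $u=f_1-f_0$ and
$\alpha=\alpha^1-\alpha^0$. The first term of $\Psi$ gives
\[
\tfrac12\varphi_J(f_0)+\tfrac12\varphi_J(f_1)-\varphi_J\big(\tfrac{f_0+f_1}2\big)\ge\tfrac18\|u-W\alpha\|^2 .
\]
With $\chi^2=\sum_{j\in\operatorname{supp}\alpha}\ip{w_j}{u}^2$,
\[
\|u-W\alpha\|^2\ge\|u\|^2-2\chi\|\alpha\|+\tfrac14\|\alpha\|^2\ge\|u\|^2-4\chi^2 .
\]
Let $I$ index the $\min\{t,d'\}$ largest values of $\ip{w_j}{u}^2$. By
\eqref{eq:rip}, the remaining values are at most $4\|u\|^2/t$. The support of
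$\alpha$ lies in $J$ and has at most $t/64$ elements. Thus
\[
\chi^2\le\sum_{j\in I\cap J}\ip{w_j}{u}^2+\frac{\|u\|^2}{16},\qquad\E\chi^2\le\frac{\|u\|^2}8 .
\]
So $\E\varphi_J$ is $\frac12$-strongly convex, and $R$ is $1$-strongly convex.

\emph{The estimates.} By Chernoff's bound, machine $i$ has at most $12n/\kappa$
samples with $\iota=1$, except with probability $e^{-2n/\kappa}\le1/(4m)$. Given
this, each index lies in the sets $J$ of all these samples with probability at
least $64^{-12n/\kappa}\ge e^{-50n/\kappa}$, independently. Give each machine its
own group of $d'/m$ indices. It finds such an index $j$ in its group, except with
probability $1/(4m)$.

Let $\rho^2=\cE/(8\theta^2)$. The machine returns $\hat f_i=\rho w_j$ if both
events occur, and $0$ otherwise. This is admissible, because
$\hat R_i(\rho w_j)\le4\Psi(0,\theta\rho)=8\theta^2\rho^2=\cE$. With probability
at least $1/2$ all machines succeed. Then, as $m\le t$,
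\[
\|\bar f\|^2\ge\frac{\rho^2}{4m}\gtrsim\frac{t\,\cE}{m}\gtrsim\frac{\kappa d}N\,\cE .\qedhere
\]
\end{proof}

\end{document}
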